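\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Pathwise Convergence Analysis for Adaptive Methods\\ with a Moving Average Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo, Xu, Yin, Jin and Yang proved that Adam-type methods with bounded scaling factors and large momentum converge at the rate $O(1/\sqrt T)$ on smooth non-convex problems, and that the error of their gradient estimator decays at the same rate. We give a simpler proof. View the gradients along a run as one vector and the moving averages as another. In the inner product defined by the run's own step sizes, these two vectors are nearly orthogonal and also nearly equal, so both are small. This step is deterministic and needs neither the variance recursion nor a potential function. Probability enters only afterwards, through the variance of an average of uncorrelated noise terms. The proof gives both conclusions at once, under the original assumptions and for a larger range of parameters. We also recover the results for increasing momentum and for min-max problems.
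\end{abstract}

\section{Introduction}

Adam \citep{kingma} and many of its relatives minimize a function $F:\R^d\to\R$ by averaging stochastic gradients and rescaling the average:
\begin{equation}\label{eq:alg}
v_{t+1}=\beta v_t+\gamma\,\Or_F(x_t),\qquad x_{t+1}=x_t-\eta S_tv_{t+1},\qquad t=0,\dots,T.
\end{equation}
Here $\Or_F(x_t)$ is a stochastic gradient, $\beta=1-\gamma\in[0,1)$ is the momentum parameter, $\eta>0$ is the step size, and the matrix $S_t$ holds the adaptive scaling factors. Because $S_t$ depends on the same samples as $v_{t+1}$, the expected step can point uphill, and the method can fail to converge \citep{reddi}.

The main theorem of \citet{guo} says that large momentum prevents this, however $S_t$ is chosen between two fixed positive bounds. For suitable $\gamma$ and $\eta$ of order $1/\sqrt T$, the expected time averages of
\[
\|\nabla F(x_t)\|^2\qquad\text{and}\qquad \Delta_t=\|v_{t+1}-\nabla F(x_t)\|^2
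\]
are both $O(1/\sqrt T)$.

Their proof, like the shortest later arguments that we know, is built on a \emph{variance recursion} for $\Delta_t$. That recursion combines a conditional expectation, smoothness, and Young's inequality with a parameter tuned to $\gamma$. It is multiplied by a suitable weight and added to a descent inequality for $F$, and the parameters are then restricted until the unwanted terms cancel.

We work with whole trajectories instead. Let $g=(\nabla F(x_t))_{t\le T}$ and $m=(v_{t+1})_{t\le T}$, and pair them by $\sum_t g_t^\top S_tm_t$.
\begin{itemize}
\item They are \emph{nearly orthogonal}, in the one-sided sense that the pairing cannot be large and positive. To first order it measures the total decrease of $F$, which is bounded.
\item They are \emph{nearly equal}. Apart from averaged noise, their distance is at most half the length of $m$. This takes one triangle inequality.
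\end{itemize}
By the law of cosines, $g$ and $m$ are both small. Hence so is $m-g$, and the bound on $\Delta_t$ needs no argument of its own. No expectation has been taken up to this point, so the dependence of $S_t$ on the samples never comes up.

The complete proof of the main theorem is in Appendices~\ref{app:lemma} and~\ref{app:main}. Table~\ref{tab:compare} sets it beside earlier analyses.

\begin{table}[t]
\centering\footnotesize
\caption{Structure of non-convex analyses of momentum methods. The settings differ as described in Section~\ref{sec:related}.}\label{tab:compare}
\smallskip
\begin{tabular}{llll}
\toprule
Analysis & Scaling & Estimator error bounded by & Estimates combined by\\
\midrule
This work & any bounded & triangle inequality, Pythagoras & law of cosines\\
\citet{guo} & any bounded & variance recursion & weighted sum, two passes\\
\citet{li} & Adam & recursion for $\Delta_t$ & potential, stopping time\\
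\citet{gao} & none & variance recursion & potential\\
\citet{liu} & none & unrolling over past steps & potential, auxiliary iterates\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}

We discuss only the work that bears on the method of proof.

\textbf{Variance Recursions and Potentials.} The recursion used by \citet{guo} comes from \citet{wang}. \citet{fatkhullin} and \citet{gao} give compact potential-function analyses of momentum without adaptive scaling. The latter treat composite problems with a potential of the form $F(x_t)+a\Delta_t$, and also bound $\Delta_t$. \citet{li} use a similar potential for Adam under generalized smoothness and bounded or sub-Gaussian noise. We share two elementary tools with \citet{guo}: the quadratic upper bound for a smooth function, and the expansion of a squared distance in the metric $S_t$, which they apply at each step. Analyses such as that of \citet{defossez} exploit the specific form of Adam's second moment and prove a different statement.

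\textbf{Noise and Lag.} Splitting the error of a moving average into averaged noise and lag is a known idea, which we take from \citet{cutkosky} and \citet{liu}. The former normalize the steps, which bounds the lag in advance. The latter unroll the lag and absorb it into a potential with one coefficient for each past step. \citet{zhu} use an unrolled lag bound for proximal Adam with exact gradients.

\textbf{Input-Output Arguments.} Bounding norms of entire sequences and then closing a feedback loop is the small-gain method of \citet{zames}. It has been applied to optimization by \citet{hu} and \citet{nedic}, among others. \citet{moalemi} study momentum methods by the related method of passivity. Our argument belongs to this tradition. What we add is the combination of the two trajectory estimates above in the metric of the realized scaling factors. We have not seen the resulting Lemma~\ref{lem:path} elsewhere.

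\section{Notations and Preliminaries}

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm, and $\E_t$ for expectation given everything that precedes the oracle call at $x_t$. For a run of \eqref{eq:alg}, set
\[
g_t=\nabla F(x_t),\qquad m_t=v_{t+1},\qquad d_t=x_t-x_{t+1}=\eta S_tm_t,\qquad \xi_t=\Or_F(x_t)-g_t .
\]
The \emph{averaged noise} is the moving average of the oracle errors, started at the initial error:
\begin{equation}\label{eq:n}
n_0=m_0-g_0,\qquad n_t=\beta n_{t-1}+\gamma\xi_t\quad(t\ge1).
\end{equation}

\textbf{Trajectories.} A letter without a time index stands for the whole sequence, as in $p=(p_0,\dots,p_T)$. For symmetric positive definite matrices $S_t$, define
\[
|p|^2=\sum_{t=0}^T\|p_t\|^2,\qquad \langle p,q\rangle_S=\sum_{t=0}^Tp_t^\top S_tq_t,\qquad |p|_S^2=\langle p,p\rangle_S .
\]
Once a run is fixed, $\langle\cdot,\cdot\rangle_S$ is an ordinary inner product on $\R^{d(T+1)}$.

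\section{Pathwise Analysis of Adaptive Methods for Non-Convex Minimization}

We consider $\min_{x\in\R^d}F(x)$ under the assumptions of \citet{guo}. The point $x_0$ is fixed and $\E\|v_0\|^2<\infty$.

\begin{assumption}\label{ass:F}
The objective and the oracle satisfy:
\begin{itemize}
\item[(a)] $\nabla F$ is $L_F$-Lipschitz and $F(x_0)-\inf F\le\Delta_F$;
\item[(b)] $\E_t\xi_t=0$ and $\E_t\|\xi_t\|^2\le\sigma^2(1+c\|\nabla F(x_t)\|^2)$ for some $c\ge0$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:S}
Each $S_t$ is symmetric and $c_lI\preceq S_t\preceq c_uI$, with constants $0<c_l\le c_u$. We write $K=c_u/c_l$.
\end{assumption}

\noindent\textbf{Remark.} \citet{guo} take $S_t$ diagonal. They check the bounds for the heavy-ball method and AdaBound, and also for Adam, AMSGrad and other variants when the stochastic gradients are bounded. The matrix $S_t$ may depend on the current sample.

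\medskip
The key lemma contains no probability.

\begin{lemma}\label{lem:path}
Suppose Assumptions~\ref{ass:F}(a) and~\ref{ass:S} hold and $2L_Fc_u\eta\le\gamma$. Whatever vectors the oracle returns, every run of \eqref{eq:alg} satisfies
\[
2|g|^2+|m|^2\le\frac{4\Delta_F}{\eta c_l}+4K|n|^2 .
\]
\end{lemma}

Averaging with weight $\gamma$ reduces the variance of uncorrelated noise by a factor of order $\gamma$. Taking expectations in the lemma therefore gives the main theorem.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:F} and~\ref{ass:S} hold, and
\begin{equation}\label{eq:cond}
2L_Fc_u\eta\le\gamma,\qquad 4Kc\sigma^2\gamma\le1 .
\end{equation}
Then
\[
\E\Big[\frac1{T+1}\sum_{t=0}^T\|\nabla F(x_t)\|^2\Big]\le\varepsilon_T,\qquad
\E\Big[\frac1{T+1}\sum_{t=0}^T\Delta_t\Big]\le2\varepsilon_T,
\]
where
\[
\varepsilon_T=\frac{4\Delta_F}{\eta c_l(T+1)}+\frac{4K\,\E\Delta_0}{\gamma(T+1)}+4K\gamma\sigma^2 .
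\]
In particular, both averages are $O(1/\sqrt T)$ when $\gamma,\eta=\Theta(1/\sqrt T)$.
\end{theorem}

\noindent\textbf{Remark.} This contains the first theorem in Section~4 of \citet{guo}, whose $O(\cdot)$ notation for $\gamma$ and $\eta$ is made precise in their Appendix~C. There they require
\[
\eta\le\min\Big\{\frac{\gamma}{2L_Fc_u\sqrt K},\ \frac1{\sqrt2L_Fc_u},\ \frac1{2L_Fc_uK}\Big\},\qquad 8Kc\sigma^2\gamma\le1 .
\]
These four conditions imply the two in \eqref{eq:cond}, and the admissible ratio $\eta/\gamma$ is larger here by the factor $\sqrt K$. Their explicit gradient bound has the same three terms as $\varepsilon_T$, with $2$ in place of $4$ in the middle one.

\medskip
The same argument, with time weighted by $\gamma_t$, handles a momentum parameter that increases during the run.

\begin{theorem}\label{thm:incr}
Suppose Assumptions~\ref{ass:F} and~\ref{ass:S} hold. Run \eqref{eq:alg} with deterministic parameters $\gamma_t=1-\beta_t\in(0,1]$ and $\eta_t=\rho\gamma_t$, where $0<2L_Fc_u\rho\le1$ and $8Kc\sigma^2\gamma_t\le1$. Then
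\[
\E\sum_{t=0}^T\gamma_t\big(\|\nabla F(x_t)\|^2+\|v_{t+1}\|^2\big)\le\frac{16\Delta_F}{\rho c_l}+48K\Big(\E\Delta_0+\sigma^2\sum_{t=0}^T\gamma_t^2\Big).
\]
For $\gamma_t=\gamma_0/\sqrt{t+1}$, both averages in Theorem~\ref{thm:main} are $O(\ln T/\sqrt T)$.
\end{theorem}

\noindent\textbf{Remark.} The schedule of \citet{guo} is the case $\gamma_0=1/(8Kc\sigma^2)\le1$ and $\rho=1/(2L_Fc_u\sqrt K)$.

\section{Adaptive Algorithms for Non-Convex Min-Max Optimization}

Lemma~\ref{lem:path} does not require an unbiased oracle, so it applies unchanged when the gradient is computed from an inexact inner solution. Let $F(x)=\max_{y\in\Y}f(x,y)$, and let $\Y^*(x)\ne\emptyset$ be the set of maximizers.

\begin{assumption}\label{ass:mm}
Assumption~\ref{ass:F}(a) holds for $F$, and:
\begin{itemize}
\item $\nabla f$ is $L_f$-Lipschitz;
\item the oracles $\Or_x,\Or_y$ for $\nabla_xf,\nabla_yf$ are conditionally unbiased, with conditional variance at most $\sigma^2$;
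\item either $\Y$ is closed and convex and $f(x,\cdot)$ is $\lambda$-strongly concave, or $\Y=\R^{d'}$ and $f(x,\cdot)$ is concave and satisfies the PL inequality $\|\nabla_yf(x,y)\|^2\ge2\lambda(F(x)-f(x,y))$.
\end{itemize}
\end{assumption}

The primal-dual method of \citet{guo} runs \eqref{eq:alg} with $\Or_F(x_t)=\Or_x(x_t,y_t)$. Starting from a fixed $y_0\in\Y$, it updates $y_{t+1}=\Pi_\Y[y_t+\eta_y\Or_y(x_t,y_t)]$, where $\Pi_\Y$ is the Euclidean projection. Put $\delta_t=\dist(y_t,\Y^*(x_t))^2$ and $\kappa=L_f/\lambda$. We may assume $\kappa\ge1$.

\begin{theorem}\label{thm:mm}
Suppose Assumptions~\ref{ass:S} and~\ref{ass:mm} hold. Let $\gamma,\eta_y=\Theta(\sqrt{\kappa/T})$ and $\eta=\Theta(\kappa^{-3/2}/\sqrt T)$ satisfy
\[
\eta_y\le\frac{\lambda}{2L_f^2},\qquad \eta\le\min\Big\{\frac{\gamma}{2L_Fc_u},\ \frac{\eta_y}{64\sqrt K c_u\kappa^2}\Big\}.
\]
Then
\[
\E\Big[\frac1{T+1}\sum_{t=0}^T\big(\|\nabla F(x_t)\|^2+\|v_{t+1}-\nabla_xf(x_t,y_t)\|^2+L_f^2\delta_t\big)\Big]=O\Big(\frac{\kappa^{3/2}}{\sqrt T}\Big).
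\]
\end{theorem}

\noindent\textbf{Remark.} One can take $L_F\le3\kappa L_f$ (Appendix~\ref{app:mm}), so the conditions can be met once $T=\Omega(\kappa^3)$. The rate is that of \citet{guo}. They derive a new variance recursion for the biased estimator, which is unnecessary here. Our estimate for the dual variable follows theirs.

\section{Conclusion}

The convergence of adaptive methods with large momentum comes down to a deterministic fact: along any run, the gradients and their moving averages are controlled by the initial gap and the averaged noise. The statistics of the oracle matter only for the size of that noise, so a different noise model calls only for a different bound on $|n|$. We have not revisited the results of \citet{guo} on bilevel problems or on faster rates when $F$ itself satisfies a PL inequality.

\begin{thebibliography}{99}\small

\bibitem[Cutkosky and Mehta(2020)]{cutkosky}
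A.~Cutkosky and H.~Mehta. Momentum improves normalized SGD. In \emph{ICML}, 2020. arXiv:2002.03305.

\bibitem[D\'efossez et~al.(2022)]{defossez}
A.~D\'efossez, L.~Bottou, F.~Bach, and N.~Usunier. A simple convergence proof of Adam and Adagrad. \emph{Transactions on Machine Learning Research}, 2022.

\bibitem[Fatkhullin et~al.(2023)]{fatkhullin}
I.~Fatkhullin, A.~Tyurin, and P.~Richt\'arik. Momentum provably improves error feedback! In \emph{NeurIPS}, 2023. arXiv:2305.15155.

\bibitem[Gao et~al.(2024)]{gao}
Y.~Gao, A.~Rodomanov, and S.~U. Stich. Non-convex stochastic composite optimization with Polyak momentum. arXiv:2403.02967, 2024.

\bibitem[Guo et~al.(2021)]{guo}
Z.~Guo, Y.~Xu, W.~Yin, R.~Jin, and T.~Yang. Unified convergence analysis for adaptive optimization with moving average estimator. arXiv:2104.14840, 2021. Version 7, 2025.

\bibitem[Hu and Lessard(2017)]{hu}
B.~Hu and L.~Lessard. Control interpretations for first-order optimization methods. arXiv:1703.01670, 2017.

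\bibitem[Karimi et~al.(2016)]{karimi}
H.~Karimi, J.~Nutini, and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition. In \emph{ECML PKDD}, 2016.

\bibitem[Kingma and Ba(2015)]{kingma}
D.~P. Kingma and J.~Ba. Adam: A method for stochastic optimization. In \emph{ICLR}, 2015.

\bibitem[Li et~al.(2023)]{li}
H.~Li, A.~Rakhlin, and A.~Jadbabaie. Convergence of Adam under relaxed assumptions. In \emph{NeurIPS}, 2023. arXiv:2304.13972.

\bibitem[Liu et~al.(2020)]{liu}
Y.~Liu, Y.~Gao, and W.~Yin. An improved analysis of stochastic gradient descent with momentum. In \emph{NeurIPS}, 2020. arXiv:2007.07989.

\bibitem[Moalemi and Forbes(2026)]{moalemi}
S.~Moalemi and J.~R. Forbes. A passivity-based analysis of first-order momentum-based methods. arXiv:2608.05492, 2026.

\bibitem[Nedi\'c et~al.(2017)]{nedic}
A.~Nedi\'c, A.~Olshevsky, and W.~Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. \emph{SIAM Journal on Optimization}, 27(4), 2017.

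\bibitem[Reddi et~al.(2018)]{reddi}
S.~J. Reddi, S.~Kale, and S.~Kumar. On the convergence of Adam and beyond. In \emph{ICLR}, 2018.

\bibitem[Wang et~al.(2017)]{wang}
M.~Wang, E.~X. Fang, and H.~Liu. Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. \emph{Mathematical Programming}, 161, 2017.

\bibitem[Zames(1966)]{zames}
G.~Zames. On the input-output stability of time-varying nonlinear feedback systems, Part~I. \emph{IEEE Transactions on Automatic Control}, 11(2), 1966.

\bibitem[Zhu and Huang(2026)]{zhu}
X.~Zhu and Z.~Huang. Proximal Adam algorithm for nonsmooth composite optimization and linear convergence under proximal PL geometry. arXiv:2611.17727, 2026.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:path}}\label{app:lemma}

\begin{proof}
Assumption~\ref{ass:S} gives $c_l|p|^2\le|p|_S^2\le c_u|p|^2$ for every $p$. Since $S_t^2\preceq c_uS_t$, it also gives $|d|\le\eta\sqrt{c_u}\,|m|_S$.

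\emph{Nearly orthogonal.} Sum the smoothness inequality $g_t^\top d_t\le F(x_t)-F(x_{t+1})+\frac{L_F}2\|d_t\|^2$ over $t$, multiply by $2/\eta$, and use $L_Fc_u\eta\le\gamma/2$:
\begin{equation}\label{eq:orth}
2\langle g,m\rangle_S\le\frac{2\Delta_F}\eta+\frac\gamma2|m|_S^2 .
\end{equation}

\emph{Nearly equal.} By \eqref{eq:alg} and \eqref{eq:n}, the lag $r=m-g-n$ satisfies $r_0=0$ and $r_t=\beta(r_{t-1}+g_{t-1}-g_t)$. The triangle inequality for $|\cdot|$ gives $|r|\le\beta(|r|+L_F|d|)$, so
\begin{equation}\label{eq:equal}
|r|_S\le\sqrt{c_u}\,\frac{\beta L_F}{\gamma}|d|\le\frac\beta2|m|_S .
\end{equation}

\emph{Hence both small.} By the law of cosines, \eqref{eq:orth} and \eqref{eq:equal},
\[
|g|_S^2+|m|_S^2=2\langle g,m\rangle_S+|n+r|_S^2\le\frac{2\Delta_F}\eta+2|n|_S^2+\frac{\gamma+\beta^2}2|m|_S^2 .
\]
As $\gamma+\beta^2\le1$, we get $2|g|_S^2+|m|_S^2\le4\Delta_F/\eta+4|n|_S^2$. Comparing $|\cdot|_S$ with $|\cdot|$ finishes the proof.
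\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
All second moments are finite, by induction from Assumption~\ref{ass:F}(b) and $\|g_{t+1}\|\le\|g_t\|+L_F\eta c_u\|m_t\|$. For $t\ge1$ the vectors $\xi_t$ and $n_{t-1}$ are uncorrelated, so $\E\|n_t\|^2=\beta^2\E\|n_{t-1}\|^2+\gamma^2\E\|\xi_t\|^2$. Summing, and using $\|n_0\|^2=\Delta_0$ and $1-\beta^2\ge\gamma$, we obtain
\begin{equation}\label{eq:noise}
\E|n|^2\le\frac{\E\Delta_0}\gamma+\gamma\sigma^2\big(T+c\,\E|g|^2\big).
\end{equation}
Insert this into Lemma~\ref{lem:path}. Since $4Kc\sigma^2\gamma\le1$,
\[
\E\big(|g|^2+|m|^2\big)\le(T+1)\,\varepsilon_T .
\]
Both bounds follow, because $\sum_t\Delta_t=|m-g|^2\le2(|g|^2+|m|^2)$. For the rate, note that $\E\Delta_0\le\beta\E\|v_0-g_0\|^2+\gamma\E\|\xi_0\|^2$ is bounded independently of $T$.
\end{proof}

\section{Proof of Theorem~\ref{thm:incr}}

\begin{proof}
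In this appendix $|p|^2=\sum_t\gamma_t\|p_t\|^2$ and $\langle p,q\rangle_S=\sum_t\gamma_tp_t^\top S_tq_t$, and \eqref{eq:n} is read with $\beta_t,\gamma_t$. Then $\sum_t\|d_t\|^2\le\sum_t\|d_t\|^2/\gamma_t\le\rho^2c_u|m|_S^2$. Summing the smoothness inequality gives
\[
2\langle g,m\rangle_S\le2\Delta_F/\rho+\tfrac12|m|_S^2 .
\]

The lag is $r_t=\beta_tq_t$, where $q_0=0$ and $q_{t+1}=\beta_tq_t+\gamma_t\cdot(g_t-g_{t+1})/\gamma_t$. Convexity gives $\|q_{t+1}\|^2\le\beta_t\|q_t\|^2+L_F^2\|d_t\|^2/\gamma_t$, a noise-free form of the estimate of \citet{wang}. Summing, $|q|^2\le L_F^2\rho^2c_u|m|_S^2$, and hence $|r|_S\le\frac12|m|_S$. The law of cosines, with $|n+r|_S^2\le3|n|_S^2+\frac32|r|_S^2$, now yields
\begin{equation}\label{eq:weighted}
8|g|^2+|m|^2\le\frac{16\Delta_F}{\rho c_l}+24K|n|^2 .
\end{equation}

Since $(1+\gamma_t)\beta_t^2\le1$, we have $(1+\gamma_t)\E\|n_t\|^2\le\E\|n_{t-1}\|^2+2\gamma_t^2\E\|\xi_t\|^2$ for $t\ge1$. Summing, and using $\gamma_0\le1$ and $8Kc\sigma^2\gamma_t\le1$,
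\[
\E|n|^2\le2\E\Delta_0+2\sigma^2\sum_{t=0}^T\gamma_t^2+\frac{\E|g|^2}{4K}.
\]
Substitution into \eqref{eq:weighted} proves the first claim. For the second, use $\gamma_t\ge\gamma_0/\sqrt{T+1}$, $\sum_t\gamma_t^2\le\gamma_0^2(1+\ln(T+1))$ and $\Delta_t\le2\|g_t\|^2+2\|m_t\|^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:mm}}\label{app:mm}

\begin{proof}
\emph{Standard facts.} If $y\in\Y$ and $\bar y$ is its nearest point in $\Y^*(x)$, then
\begin{equation}\label{eq:mono}
(\nabla_yf(x,\bar y)-\nabla_yf(x,y))^\top(y-\bar y)\ge\tfrac\lambda2\|y-\bar y\|^2 .
\end{equation}
Under strong concavity this is immediate. In the PL case $\nabla_yf(x,\bar y)=0$, so by concavity the left side is at least $F(x)-f(x,y)$. For a smooth function the PL inequality implies the quadratic growth bound $F(x)-f(x,y)\ge\frac\lambda2\|y-\bar y\|^2$ \citep[Theorem~2 and Appendix~A]{karimi}, which gives \eqref{eq:mono}.

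If moreover $y\in\Y^*(x')$, optimality gives $\nabla_yf(x,\bar y)^\top(y-\bar y)\le0\le\nabla_yf(x',y)^\top(y-\bar y)$. The left side of \eqref{eq:mono} is then at most $L_f\|x-x'\|\|y-\bar y\|$, so
\begin{equation}\label{eq:lip}
\dist(y,\Y^*(x))\le2\kappa\|x-x'\|\qquad\text{for all }y\in\Y^*(x').
\end{equation}
Finally, $\nabla F(x)=\nabla_xf(x,\bar y)$ for every $\bar y\in\Y^*(x)$, because $F-f(\cdot,\bar y)$ is minimized at $x$. With \eqref{eq:lip}, this shows that $\nabla F$ is $3\kappa L_f$-Lipschitz.

\emph{The dual variable.} Let $\alpha=\eta_y\lambda/4\le1/8$, and let $\bar y_t$ be the point of $\Y^*(x_t)$ nearest to $y_t$. We have $\bar y_t=\Pi_\Y[\bar y_t+\eta_y\nabla_yf(x_t,\bar y_t)]$. Nonexpansiveness of $\Pi_\Y$ and \eqref{eq:mono} give
\[
\E_t\|y_{t+1}-\bar y_t\|^2\le(1-\eta_y\lambda+\eta_y^2L_f^2)\delta_t+\eta_y^2\sigma^2\le(1-2\alpha)\delta_t+\eta_y^2\sigma^2 .
\]
By \eqref{eq:lip}, $\delta_{t+1}\le(1+\alpha)\|y_{t+1}-\bar y_t\|^2+4(1+1/\alpha)\kappa^2\|d_t\|^2$. Therefore
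\[
\E\delta_{t+1}\le(1-\alpha)\E\delta_t+2\eta_y^2\sigma^2+\frac{8\kappa^2}{\alpha}\E\|d_t\|^2 .
\]
Sum over $t$, and use $|d|\le\eta c_u|m|$ and the second bound on $\eta$:
\begin{equation}\label{eq:dual}
D:=L_f^2\,\E\sum_{t=0}^T\delta_t\le B+\frac{\E|m|^2}{32K},\qquad
B:=4\kappa L_f\Big(\frac{\delta_0}{\eta_y}+2\eta_y\sigma^2(T+1)\Big).
\end{equation}

\emph{The primal variable.} The oracle error $\xi_t$ is a centered term plus the bias $b_t=\nabla_xf(x_t,y_t)-g_t$, and $\|b_t\|^2\le L_f^2\delta_t$. Split $n=n'+n''$, where $n''_0=0$ and $n''_t=\beta n''_{t-1}+\gamma b_t$. The triangle inequality gives $|n''|\le|b|$, and \eqref{eq:noise} holds for $n'$ with $c=0$. Thus $\E|n|^2\le2(\E\Delta_0/\gamma+\gamma\sigma^2T+D)$. Lemma~\ref{lem:path} and \eqref{eq:dual} give
\[
\E\Big(2|g|^2+\frac34|m|^2\Big)\le\frac{4\Delta_F}{\eta c_l}+8K\Big(\frac{\E\Delta_0}\gamma+\gamma\sigma^2T+B\Big)=O(\kappa^{3/2}\sqrt T).
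\]
By \eqref{eq:dual}, $D=O(\kappa^{3/2}\sqrt T)$ as well. Since $v_{t+1}-\nabla_xf(x_t,y_t)=m_t-g_t-b_t$, dividing by $T+1$ proves the theorem.
\end{proof}

\end{document}
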